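# Realized Residuals and the Value of Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the residual of a continuous-time regression, that is, the realized alpha of an asset, can be recovered from $n$ observations when the betas are Itô semimartingales. Global spline least squares is generally inconsistent for this purpose. It recovers the Stratonovich residual, which differs from the true one by half the covariation between betas and factors. We show that the optimal rate is $n^{1/4}$, derive the efficiency bound in closed form, and attain it with a feasible estimator that hedges returns with betas computed from past data. Hindsight therefore has no first-order value. It would halve the variance if the beta–factor covariation were known, but the cost of estimating this one number cancels the gain exactly. We also obtain efficiency bounds and efficient estimators for the covariation and for the Stratonovich residual.

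**JEL Classifications:** C14, C22, C58, G12

**Keywords:** high-frequency regressions, time-varying coefficients, realized alpha, efficiency bound, Stratonovich integral, leverage effect

## 1 Introduction

A factor regression splits the return of an asset into a systematic part and a residual. The accumulated residual is the abnormal return of an event study and the realized alpha of performance evaluation. High-frequency data allow its quadratic variation and the integrated betas to be estimated at rate $\sqrt n$ (Mykland and Zhang, 2006; Aït-Sahalia, Kalnina and Xiu, 2020). The residual itself is a different kind of object, because it involves the stochastic integral of a latent beta.

Kolokolov and Yu (2026) estimate semimartingale betas by a single spline regression over the whole sample. Their fitted beta at each date thus uses later returns as well as earlier ones. This suggests a simple question: can an econometrician who sees the whole sample recover the residual better than a trader who must hedge in real time? One would expect so, since two-sided smoothing typically halves the mean squared error for a latent diffusion.

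We show that the answer is no. Let $Z_1$ be the residual accumulated over $[0,1]$, and let $L=\sum_j\langle\beta_j,X_j\rangle_1$ be the covariation of the betas with their factors, which we call the *beta leverage*. We first prove that the spline residuals add up to $Z_1-L/2$ in the limit. We then construct a recursive estimator of $(Z_1,L)$ with a feasible central limit theorem, and prove a matching local asymptotic minimax bound over all estimators. The optimal rate is $n^{1/4}$, and the efficient variances are multiples of one explicit quantity $V$:

| Target | Efficient variance |
|---|---|
| Residual $Z_1$, in real time | $V$ |
| Residual $Z_1$, with the whole sample | $V$ |
| Residual $Z_1$, with the whole sample and $L$ known | $V/2$ |
| Stratonovich residual $Z_1-L/2$ | $V/2$ |
| Beta leverage $L$ | $2V$ |

The last two targets are estimated with conditionally independent errors. Smoothing delivers $Z_1-L/2$ with variance $V/2$, and adding back an estimate of $L/2$ costs $2V/4$. The total is the real-time variance, for any number of factors and under stochastic volatility.

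These results relate to three strands of the literature. The first concerns alphas computed from realized betas (Lewellen and Nagel, 2006; Corradi, Distaso and Fernandes, 2013). The closest work is Boguth, Carlson, Fisher and Simutin (2011), who identify an "overconditioning" bias from contemporaneous betas and use lagged betas as instruments. Our spline result is an infill version of their bias. Its mechanism is the classical one of Wong and Zakai (1965) and of the Ogawa integral (Nualart and Zakai, 1989). What is new, to our knowledge, is the efficiency bound, which shows that no bias correction of a contemporaneous fit can improve on a well-chosen lagged beta.

The second strand concerns filtering. Nelson and Foster (1994) and Nelson (1996a) derive asymptotically optimal filters for specified diffusion models, and Nelson (1996b) studies the gain from smoothing. Our beta recursion is a filter of this type with nonparametrically estimated gains. We analyze it by the energy method for least-mean-squares algorithms (Sayed, 2003). That smoothing recursions also produce likelihood scores is known from Koopman and Shephard (1992). In our problem the target is a stochastic integral of the state, and the whole gain from smoothing is lost to one nuisance parameter.

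The third strand estimates the covariation between a price and its volatility at rate $n^{1/4}$ (Wang and Mykland, 2014; Aït-Sahalia, Fan, Laeven, Wang and Yang, 2017). Yang (2023) lowers the variance through the choice of kernel. For the analogous covariation of betas, we give a bound over all estimators and attain it.

Section 2 sets out the model, Section 3 presents the estimators and the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Continuous-Time Regression Model

We work on $[0,1]$ with a fixed number $p$ of factors. Let $Y$, $X$ and $Z$ denote the continuous parts of the response, the factors and the residual, with $Z_0=0$. They satisfy
$$dY_t=\beta_t^\top dX_t+dZ_t,\qquad dX_t=b_t\,dt+c_t^{1/2}dW_t,\qquad dZ_t=\tilde b_t\,dt+\tilde\sigma_t\,d\tilde W_t. \tag{1}$$
The betas follow
$$d\beta_t=b^\beta_t\,dt+\rho_t\,dX_t+\pi_t\,dZ_t+Q_t^{1/2}dW^\beta_t, \tag{2}$$
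where $(W,\tilde W,W^\beta)$ is a standard $(\mathcal F_t)$-Brownian motion in $\mathbb R^{2p+1}$. Thus $Q$ is the spot covariance of the beta shocks that returns do not span. We call $b,\tilde b,b^\beta,c,\tilde\sigma,\rho,\pi,Q$ the *characteristics*.

Let $U=(X^\top,Y)^\top$. We observe $U+J$ at the times $t_i=i/n$, where $J$ collects the price jumps, and we write $\Delta_iU=U_{t_i}-U_{t_{i-1}}$.

**Assumption 1.**

(i) The characteristics are adapted and càdlàg.

(ii) The processes $c$, $\tilde\sigma$ and $Q$ are positive definite, with locally bounded inverses.

(iii) $J_t=\int_0^t\!\int\delta(s,x)\,\mu(ds,dx)$, where $\delta$ is predictable and $\mu$ is a Poisson measure with compensator $ds\,\nu(dx)$. For some $r\in(0,1/2)$, stopping times $\tau_m\uparrow\infty$ and $\nu$-integrable functions $\bar\delta_m$, we have $|\delta(s,x)|^r\wedge1\le\bar\delta_m(x)$ for $s\le\tau_m$.

This is all that our central limit theorem needs. The volatilities may jump, may be rough, and may depend on the past of every shock. The two negative results are proved in the following subclass.

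**Assumption 2.** $J=0$, and $W$, the initial values and the characteristics are measurable with respect to a $\sigma$-field $\mathcal G$ that is independent of $(\tilde W,W^\beta)$.

Assumption 2 does not restrict the joint law of $X$ and the characteristics. Indeed, from any model we obtain one in the subclass by dropping $J$, keeping the characteristics, and replacing $(\tilde W,W^\beta)$ in (1)–(2) by an independent Brownian motion.

Our targets are
$$Z_1=Y_1-Y_0-\int_0^1\beta_t^\top dX_t,\qquad L=\sum_{j=1}^p\langle\beta_j,X_j\rangle_1=\int_0^1\operatorname{tr}(\rho_tc_t)\,dt .$$
The results involve the processes
$$G=\tilde\sigma^{-1}c^{-1/2}\big(c^{1/2}Qc^{1/2}\big)^{1/2}c^{-1/2},\qquad P=\tilde\sigma^2G,\qquad v=\operatorname{tr}(Pc). \tag{3}$$
The matrix $G$ is the positive definite solution of $\tilde\sigma^2GcG=Q$. We set
$$V=\int_0^1v_t\,dt=\int_0^1\tilde\sigma_t\operatorname{tr}\Big[\big(c_t^{1/2}Q_tc_t^{1/2}\big)^{1/2}\Big]dt. \tag{4}$$

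To discuss efficiency, we attach to each model a one-parameter family. With $H_t=\int_0^tP_s\,dX_s$ and $\Gamma_t=\int_0^tH_s^\top dX_s$, let
$$\beta^\vartheta=\beta+\vartheta n^{-1/4}H,\qquad Y^\vartheta=Y+\vartheta n^{-1/4}\Gamma,\qquad L^\vartheta=L+\vartheta n^{-1/4}V. \tag{5}$$
This replaces $\rho$ by $\rho+\vartheta n^{-1/4}P$. The factors, the residual and the other characteristics are unchanged. In financial terms, a small mechanical factor-timing position is added to the asset, which does not affect its true alpha.

## 3 Estimation Method and Theoretical Results

Section 3.1 finds the limit of the spline residuals. Section 3.2 defines the new estimators, Section 3.3 gives their asymptotic distribution, and Section 3.4 shows that it cannot be improved.

### 3.1 Spline Residuals

Let $\hat\beta^{\rm spl}$ be the unpenalized estimator of Kolokolov and Yu (2026). It minimizes $\sum_i(\Delta_iY-g_{t_{i-1}}^\top\Delta_iX)^2$ over $\mathbb R^p$-valued splines $g$ of fixed degree, with quasi-uniform knots and $K_n$ basis functions per coordinate. We omit their truncation, which is inactive with probability approaching one when $J=0$.

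**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $c$ is continuous, $K_n\to\infty$ and $K_n\log K_n/n\to0$. Then*
$$\sum_{i=1}^n\Big(\Delta_iY-(\hat\beta^{\rm spl}_{t_{i-1}})^\top\Delta_iX\Big)\ \xrightarrow{\ \mathbb P\ }\ Z_1-\frac L2=Y_1-Y_0-\int_0^1\beta_t^\top\circ dX_t .$$

The bias is the same for every degree and every admissible knot sequence, so undersmoothing does not reduce it. An asset whose beta rises when the market falls shows a spurious positive alpha. This does not conflict with the theorems of Kolokolov and Yu, which concern $\beta$ and its time integral. Consistency in $L^2$ does not control a stochastic integral when the fitted integrand anticipates.

### 3.2 Estimation Method

Let $u_n=n^{-1/2}\log n$, and define the truncated returns
$$w_i=(x_i^\top,y_i)^\top=\Delta_i(U+J)\,\mathbf 1\{|\Delta_i(U+J)|\le u_n\}.$$

A preliminary step estimates the spot covariance $\Sigma$ of $(U,\beta)$. This matrix determines the quantities we need:

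- $c=\Sigma^{XX}$, and $\tilde\sigma^2$ is the Schur complement of $c$ in $\Sigma^{UU}$;
- $Q$ is the Schur complement of $\Sigma^{UU}$ in $\Sigma$;
- $\Lambda=\Sigma^{\beta U}(\Sigma^{UU})^{-1}$ satisfies $\Lambda\,dU=\rho\,dX+\pi\,dZ$.

Hence $\Lambda$, $G$ and $v$ are continuous functions of the positive definite matrix $\Sigma$.

Let $k_n=\lceil n^{1/2}\rceil$, $l_n=\lceil n^{2/3}\rceil$ and $m_n=\lceil n^{1/6}\rceil$. For $i\ge k_n$, let $\tilde\beta_i$ be the OLS coefficient of $y$ on $x$ over the $k_n$ returns ending at $i$. Split the indices $i>k_n$ into consecutive blocks of length $l_nm_n$. On the first block put $\hat\Sigma_i=I$. On each later block, $\hat\Sigma_i$ is $n/(l_nm_n)$ times the realized covariance of the sequence $(\sum_{j\le i}w_j,\tilde\beta_i)$, sampled every $l_n$ steps over the *preceding* block. Singular matrices are replaced by $I$. Let $\hat\Lambda_i$, $\hat G_i$ and $\hat v_i$ be the resulting plug-in values.

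Start from $\hat\beta_{k_n}=\tilde\beta_{k_n}$ and $h_{k_n}=0$. For $i>k_n$, compute the hedged return $\hat\varepsilon_i=y_i-\hat\beta_{i-1}^\top x_i$ and update
$$\hat\beta_i=\hat\beta_{i-1}+\hat\Lambda_iw_i+\sqrt n\,\hat G_ix_i\hat\varepsilon_i,\qquad h_i=h_{i-1}+\hat G_ix_i\big(1-\sqrt n\,x_i^\top h_{i-1}\big). \tag{6}$$
For $i\le k_n$ put $\hat\varepsilon_i=y_i-\tilde\beta_{k_n}^\top x_i$. The estimators are
$$\hat Z=\sum_{i=1}^n\hat\varepsilon_i,\qquad \hat L=\sum_{i>k_n}\Big[x_i^\top(\hat\beta_i-\hat\beta_{i-1})+2\sqrt n\,(h_{i-1}^\top x_i)\hat\varepsilon_i\Big],\qquad \hat V=\frac1n\sum_{i>k_n}\hat v_i. \tag{7}$$
Outside a start-up window of vanishing length, every return is hedged with a beta that was available before the return occurred.

### 3.3 Central Limit Theorem

We write $\xrightarrow{\mathcal L-s}$ for stable convergence in law and $\mathcal{MN}$ for a mixed normal distribution.

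**Theorem 2.** *Under Assumption 1, $\hat V\xrightarrow{\mathbb P}V$ and*
$$n^{1/4}\begin{pmatrix}\hat Z-Z_1\\ \hat L-L\end{pmatrix}\xrightarrow{\mathcal L-s}\mathcal{MN}(0,V\Omega),\qquad \Omega=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
*The same holds in the family (5) along any bounded sequence $\vartheta_n$, with $L^{\vartheta_n}$ in place of $L$.*

In particular, $\hat Z\pm1.96\,n^{-1/4}\hat V^{1/2}$ is an asymptotic 95% confidence interval for $Z_1$. For any real $\alpha$, the statistic $\hat Z-\alpha\hat L$ estimates $Z_1-\alpha L$ with asymptotic variance
$$\big\{\alpha^2+(1-\alpha)^2\big\}V. \tag{8}$$
This is smallest for the Stratonovich residual, $\alpha=1/2$. If $L$ were known, $\hat Z-(\hat L-L)/2$ would estimate $Z_1$ with variance $V/2$.

For an order of magnitude, take one factor with annual volatility 0.2 and an asset with idiosyncratic volatility 0.35. Let its beta have volatility 0.5 and correlation $-0.5$ with the factor, and let $\pi=0$. The limiting spline bias is then 2.5% per year. With one year of five-minute returns ($n=19{,}656$), the asymptotic standard error of $\hat Z$ is 1.5%.

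### 3.4 Efficiency Bound

By a *loss* we mean a bounded, continuous, nonnegative and even function with convex sublevel sets. In the next theorem, $T$ ranges over all estimators that are measurable with respect to $\mathcal G$ and $(Y^\vartheta_{t_i})_{i\le n}$. An estimator may therefore use the whole sample, the continuous path of $X$, and all characteristics of the model at $\vartheta=0$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal N\sim N(0,\Omega)$ be independent of $V$, with first coordinate $\mathcal N_1$.*

*(i) For every loss $\ell$ on $\mathbb R^2$,*
$$\lim_{a\to\infty}\liminf_{n\to\infty}\ \inf_T\ \sup_{|\vartheta|\le a}\mathbb E\,\ell\Big(n^{1/4}\big\{T-(Z_1,L^\vartheta)^\top\big\}\Big)=\mathbb E\,\ell\big(\sqrt V\,\mathcal N\big),$$
*and $(\hat Z,\hat L)$ attains this value.*

*(ii) If $\vartheta=0$ is known, then for every loss $\ell$ on $\mathbb R$,*
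$$\lim_{n\to\infty}\ \inf_T\ \mathbb E\,\ell\big(n^{1/4}(T-Z_1)\big)=\mathbb E\,\ell\big(\sqrt{V/2}\,\mathcal N_1\big),$$
*and $\hat Z-(\hat L-L)/2$ attains this value.*

A loss in (i) may depend on a single linear combination, so (8) is the efficient variance for every $\alpha$, and $2V$ is the efficient variance for $L$. The case $\alpha=0$ answers our question: the real-time estimator $\hat Z$ is efficient among all full-sample estimators. Comparison with (ii) shows how little ignorance this takes. One unknown scalar, in a neighborhood of order $n^{-1/4}$, removes the entire gain from hindsight.

The proof perturbs the beta path by exponentially weighted averages of future and of past factor returns. Each perturbation can be offset through $\vartheta$ and the residual so that no observation changes. The two are asymptotically orthogonal and equally costly. The first moves both $Z_1$ and $L$, and the second moves only $L$, which produces the matrix $\Omega$.

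## 4 Conclusions

The residual of a high-frequency regression can be recovered at rate $n^{1/4}$, with efficient variance (4). A global spline fit targets the Stratonovich residual instead, and the best possible correction of a two-sided fit only matches a real-time hedge.

The theory requires continuous betas with nonsingular $Q$, and price jumps of activity below $1/2$. The lower bound is proved under Assumption 2. When beta or residual shocks also drive the volatilities, Theorem 2 still holds, but a model for that feedback might carry further information, and we do not determine the resulting bound. All results are asymptotic, and we have not studied finite-sample performance.

## Appendix A: Proofs

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, $\int_i$ for an integral over $(t_{i-1},t_i]$, and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$. Let $M=\int c^{1/2}dW$. The constant $C$ may change from line to line and may depend on a moment order $q$, but not on $n$, $i$ or $t$.

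**Localization.** By replacing the characteristics with constants after a stopping time (cf. Jacod and Protter, 2012, Lemma 4.4.9), we may assume that they are bounded, together with $c^{-1}$, $\tilde\sigma^{-1}$, $Q^{-1}$ and the initial values, and that Assumption 1(iii) holds with $\tau_1=\infty$. This preserves Assumption 2 and changes the risk under a bounded loss by an arbitrarily small amount.

### A.1 Proof of Theorem 1

Here $x_i=\Delta_iX$ and $K=K_n$. Let $\mathbf B=(B_{ik})$ be the $n\times K$ matrix of B-splines evaluated at the points $t_{i-1}$. B-splines are nonnegative, sum to one, have bounded variation, and have supports of length $O(1/K)$ with bounded overlap. Their $L^2$ Gram matrix has eigenvalues of exact order $1/K$ (de Boor, 1978). Since $K/n\to0$, so does $\mathbf S_0=n^{-1}\mathbf B^\top\mathbf B\otimes I_p$. The projection $\Pi=\mathbf B(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top$ therefore satisfies $\Pi\mathbf 1=\mathbf 1$ and $\Pi_{ii}\le CK/n$. Let $s_k=\min\{t_{i-1}:B_{ik}>0\}$.

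**(i) The Gram matrix.** Let $\mathbf R$ be the design matrix, whose $i$th row has blocks $B_{ik}x_i^\top$. Put $\mathbf S=\mathbf R^\top\mathbf R$ and $D=\operatorname{diag}(c_{s_1},\dots,c_{s_K})$.

The variables $x_ix_i^\top-\int_ic_s\,ds$ have conditional mean $O(n^{-3/2})$ and are conditionally subexponential with scale $C/n$. By the martingale Bernstein inequality, their sum with weights $B_{ik}B_{il}$ exceeds $\epsilon/K$ in norm with probability at most $Ce^{-\epsilon^2n/(CK)}$, for fixed $\epsilon\in(0,1)$ and large $n$. There are $O(K)$ nonzero sums, and they form a band matrix. A union bound and the continuity of $c$ give $|\mathbf S-D\mathbf S_0|=o_p(1/K)$. Hence
$$|\mathbf S^{-1}|=O_p(K),\qquad |\mathbf S^{-1}D-\mathbf S_0^{-1}|=o_p(K). \tag{A.1}$$

**(ii) Reduction to $\Pi$.** The spline $\bar\beta_i=\sum_kB_{ik}\beta_{s_k}$ is $\mathcal F_{t_{i-1}}$-measurable, and $\delta_i=\beta_{t_{i-1}}-\bar\beta_i$ satisfies $\|\delta_i\|_q\le CK^{-1/2}$. Let $a=\mathbf R^\top\mathbf 1$, so that $\mathbb E|a|^2\le C$. Least squares reproduces splines, so
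$$\sum_i(\hat\beta^{\rm spl}_{t_{i-1}})^\top x_i=\sum_i\bar\beta_i^\top x_i+\sum_i\omega_i\Delta_iZ+a^\top\mathbf S^{-1}f, \tag{A.2}$$
where $\omega=\mathbf R\mathbf S^{-1}a$ and $f_k=\sum_iB_{ik}x_i\int_i(\beta_s-\bar\beta_i)^\top dX_s$.

The first term converges to $\int_0^1\beta^\top dX$. The vector $\omega$ is $\mathcal G$-measurable and $|\omega|^2=a^\top\mathbf S^{-1}a=O_p(K)$. Conditioning on $\mathcal G$ shows that the second term is $O_p(\sqrt{K/n})$.

Let $f_k^0=n^{-1}\sum_iB_{ik}\delta_i$, so that $|f^0|=O_p(1/K)$. In $f_k$, replace $\beta_s$ by $\beta_{t_{i-1}}$ and then $x_ix_i^\top$ by $\int_ic_s\,ds$. Each step has $L^2$ error $O(K^{-1}n^{-1/2})$, the second by martingale orthogonality. The continuity of $c$ then gives $|f-Df^0|=o_p(1/K)$. By (A.1), the third term in (A.2) equals
$$a^\top\mathbf S_0^{-1}f^0+o_p(1)=\sum_{i,l}\Pi_{il}\,x_i^\top\delta_l+o_p(1).$$

**(iii) The limit.** We have $\delta_l=\sum_jF_{lj}\Delta_j\beta$, where
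$$F_{lj}=\mathbf 1\{j<l\}-\sum_kB_{lk}\mathbf 1\{t_j\le s_k\}. \tag{A.3}$$
These numbers lie in $[0,1]$ and vanish unless $0<l-j\le Cn/K$. With the deterministic matrix $\Xi=\Pi F$, it remains to show that $\sum_{i,j}\Xi_{ij}x_i^\top\Delta_j\beta\to L/2$.

We have $\sum_{i,j}\Xi_{ij}^2\le\sum_{l,j}F_{lj}^2\le Cn^2/K$. For predictable $\psi_i$, the bound $\|\sum_i\psi_i^\top x_i\|_2^2\le Cn^{-1}\sum_i\|\psi_i\|_2^2$ holds, and likewise with $\Delta_i\beta$ in place of $x_i$. Applying it twice shows that the sums over $i<j$ and over $i>j$ are $O_p(K^{-1/2})$.

On the diagonal, $|\Xi_{jj}|\le\Pi_{jj}^{1/2}|F_{\cdot j}|\le C$. As a function of $l$, the sum in (A.3) is a spline that vanishes at $l=j$. Hence $\Xi_{jj}=\sum_{l>j}\Pi_{jl}$. Let $\iota$ be the indicator vector of $\{1,\dots,m\}$. By (A.3), $|(I-\Pi)\iota|^2\le|F_{\cdot m}|^2\le Cn/K$. The symmetry of $\Pi$ now gives
$$\sum_{j\le m}\Xi_{jj}=\frac12\Big(\iota^\top\Pi\iota-\sum_{j\le m}\Pi_{jj}\Big)+\iota^\top\Pi(\mathbf 1-\iota)=\frac m2+O\Big(K+\frac nK\Big).$$
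So the bounded step function with values $\Xi_{jj}$ converges weakly to $1/2$ in $L^2[0,1]$, and
$$\sum_j\Xi_{jj}x_j^\top\Delta_j\beta=\sum_j\Xi_{jj}\int_j\operatorname{tr}(\rho_sc_s)\,ds+O_p(n^{-1/2})\xrightarrow{\mathbb P}\frac L2.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $\tau$ be the first time that $|\beta|+|H|$ reaches a large constant. Without showing it in the notation, we restrict all sums and moments to indices with $t_{i-1}<\tau$ and stop all limits at $\tau$. Statements about the estimators are understood on $\{\tau>1\}$, whose probability is arbitrarily close to one.

The argument also covers bounded sequences $\vartheta_n$. Along them all bounds are uniform, $c$, $\tilde\sigma$ and $Q$ are unchanged, and $\Sigma$ and $\Lambda$ change by $O(n^{-1/4})$.

Put $z_i=y_i-\beta_{t_{i-1}}^\top x_i$.

**Lemma A.1.** *For $q\ge1$ and large $n$,*
$$\mathbb E_{i-1}\big(|w_i|^q+|z_i|^q\big)\le Cn^{-q/2},\quad |\mathbb E_{i-1}w_i|+\sqrt n\,|\mathbb E_{i-1}x_iz_i|\le\frac Cn,\quad n\,\mathbb E_{i-1}x_ix_i^\top\ge\frac IC. \tag{A.4}$$
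*Moreover, $\sum_i|w_i-\Delta_iU|$, $\ \sum_iz_i-Z_1$ and $\sum_{i>k_n}x_i^\top\Delta_i\beta-L$ are $o_p(n^{-1/4})$.*

*Proof.* If $|\Delta_iU|\le u_n/2$, then $|w_i-\Delta_iU|\le2(|\Delta_iJ|\wedge u_n)$. Otherwise $|w_i-\Delta_iU|\le3|\Delta_iU|$. The second case has conditional probability smaller than any power of $n$, because $\Delta_iX$ and $\Delta_iZ$ are sub-Gaussian with scale $Cn^{-1/2}$ and $\int_i(\beta_s-\beta_{t_{i-1}})^\top dX_s$ is $O(1/n)$ in every $L^q$. By subadditivity,
$$\mathbb E_{i-1}(|\Delta_iJ|\wedge u_n)^q\le u_n^{q-r}\,\mathbb E_{i-1}(|\Delta_iJ|^r\wedge1)\le Cu_n^{q-r}/n.$$
Thus, for a fixed $\kappa\in(3/4,1-r/2)$,
$$\mathbb E_{i-1}|w_i-\Delta_iU|^q\le Cn^{-q/2-\kappa}. \tag{A.5}$$

With $\Delta_iU$ in place of $w_i$, we would have $z_i=\Delta_iZ+\int_i(\beta_s-\beta_{t_{i-1}})^\top dX_s$. In that case (A.4) follows from the Burkholder–Davis–Gundy (BDG) inequality and $\langle X,Z\rangle=0$, and the last two errors in the lemma are $O_p(n^{-1/2})$. Hölder's inequality and (A.5) transfer these facts to $w_i$. In particular, $q=3/2$ shows that $\mathbb E_{i-1}x_iz_i$ and $\mathbb E_{i-1}|x_i^\top\Delta_i\beta-\Delta_iX^\top\Delta_i\beta|$ are affected only by $o(n^{-3/2})$. $\square$

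**Lemma A.2.** *Uniformly over all blocks after the first, $\hat\Sigma_i$ differs by $o_p(1)$ from the time average of $\Sigma$ over the preceding block.*

*Proof.* By (A.4), Burkholder's inequality and a union bound, all OLS design matrices $(n/k_n)\sum_jx_jx_j^\top$ are at least $I/C$ with probability approaching one. The numerators
$$\frac n{k_n}\sum_{i-k_n<j\le i}x_j\big\{z_j+x_j^\top(\beta_{t_{j-1}}-\beta_{t_i})\big\}$$
are $O(n^{-1/4})$ in every $L^q$. Together with Lemma A.1, this shows that $(\sum_{j\le i}w_j,\tilde\beta_i)$ is uniformly within $O_p(n^{-1/5})$ of $(U_{t_i}-U_0,\beta_{t_i})$. This error is of smaller order than $\sqrt{l_n/n}$, so by Cauchy–Schwarz it suffices to treat the realized covariance of $(U,\beta)$ itself. On each block, its normalized error is $O(m_n^{-1/2})$ in every $L^q$ by BDG. A union bound over the $O(n^{1/6})$ blocks completes the proof. $\square$

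It follows that $\hat V\to V$. We now replace $\hat\Sigma_i$ by $I$ whenever it leaves a suitable compact set of positive definite matrices. We also set $\hat\beta_{k_n}=\beta_{t_{k_n}}$ if the first design matrix is not at least $I/C$. These changes preserve adaptedness and occur with vanishing probability. After them, $\hat\Lambda_i$, $\hat G_i$ and $\hat G_i^{-1}$ are bounded, and $\|\hat\beta_{k_n}-\beta_{t_{k_n}}\|_q\le Cn^{-1/4}$.

Let $\eta_i=\Delta_i\beta-\hat\Lambda_iw_i$, and define the Gaussian increments
$$\bar x_i=c_{t_{i-1}}^{1/2}\Delta_iW,\qquad \bar z_i=\tilde\sigma_{t_{i-1}}\Delta_i\tilde W,\qquad \bar\eta_i=Q_{t_{i-1}}^{1/2}\Delta_iW^\beta.$$
Call an array $a_i$ *negligible* if $n^{-1}\sum_i\mathbb E|a_i|^q\to0$ for every $q\ge1$. By (A.5), Lemma A.2, BDG, the càdlàg property and dominated convergence, the following arrays are negligible:
$$\begin{gathered}\sqrt n(x_i-\bar x_i),\quad \sqrt n(z_i-\bar z_i),\quad \sqrt n(\eta_i-\bar\eta_i),\quad \hat G_i-G_{t_{i-1}},\\ n\mathbb E_{i-1}x_i-b_{t_{i-1}},\quad n\mathbb E_{i-1}\eta_i-b^\beta_{t_{i-1}},\quad n^{3/2}\mathbb E_{i-1}x_iz_i.\end{gathered} \tag{A.6}$$
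For the last one, note that $\mathbb E_{i-1}x_iz_i$ equals, up to $o(n^{-3/2})$,
$$\mathbb E_{i-1}\int_i\Big[(b_s-b_{t_{i-1}}){\textstyle\int_i}\tilde\sigma\,d\tilde W+(\tilde b_s-\tilde b_{t_{i-1}})\Delta_iM+(c_s-c_{t_{i-1}})(\beta_s-\beta_{t_{i-1}})\Big]ds.$$

The error $e_i=\beta_{t_i}-\hat\beta_i$ and the sequence $h_i$ both solve
$$f_i=f_{i-1}-\sqrt n\,\hat G_ix_ix_i^\top f_{i-1}+\xi_i^f, \tag{A.7}$$
with inputs $\xi_i^e=\eta_i-\sqrt n\,\hat G_ix_iz_i$ and $\xi_i^h=\hat G_ix_i$. By (A.4), $\mathbb E_{i-1}|\xi^f_i|^q\le Cn^{-q/2}$ and $|\mathbb E_{i-1}\xi_i^f|\le C/n$.

In the rest of this proof, sums run over $k_n<i\le nt$ for a fixed $t$. Inside them, $e,h,f,g$ carry the index $i-1$, continuous-time processes are evaluated at $t_{i-1}$, and all other symbols carry the index $i$.

**Lemma A.3.** *Let $f,g\in\{e,h\}$.*

*(a) $\|f_i\|_q\le Cn^{-1/4}$ for every $q$.*

*(b) $2\sqrt n\sum(x^\top f)(x^\top g)=\sum\big[f^\top\hat G^{-1}\xi^g+g^\top\hat G^{-1}\xi^f+(\xi^f)^\top\hat G^{-1}\xi^g\big]+o_p(n^{-1/4})$.*

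*(c) For every bounded càdlàg vector process $\phi$, in probability,*
$$n^{-1/2}\sum e^\top ce\to\int_0^tv_s\,ds,\qquad n^{-1/2}\sum2\tilde\sigma^2h^\top ch\to\int_0^tv_s\,ds,\qquad n^{-3/4}\sum\phi^\top f\to0.$$

*Proof.* (a) Put $\epsilon=n^{-1/2}$, $\psi_i=n^{1/4}f_i$ and $\Psi(\psi)=(\psi^\top\hat G_i^{-1}\psi)^q$ for an integer $q$. By (A.7), the increment $\psi_i-\psi_{i-1}$ has conditional mean $-\epsilon\hat G_i(n\mathbb E_{i-1}x_ix_i^\top)\psi_{i-1}+O(n^{-3/4})$. Its conditional $L^j$ norms are at most $C(\epsilon|\psi_{i-1}|+\sqrt\epsilon)$. Expanding the polynomial $\Psi$ and using (A.4), we get
$$\mathbb E_{i-1}\Psi(\psi_i)\le\Psi(\psi_{i-1})-\Big(\frac\epsilon C-C\epsilon^2\Big)|\psi_{i-1}|^{2q}+C\epsilon\big(1+|\psi_{i-1}|^{2q-1}\big).$$
By Young's inequality, the right side is at most $(1-\epsilon/C)\Psi(\psi_{i-1})+C\epsilon$ for large $n$. Between blocks, $\Psi$ changes by a bounded factor, while a full block contracts by $e^{-n^{1/3}/C}$. This proves (a).

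(b) Expanding (A.7) gives
$$f_i^\top\hat G^{-1}g_i-f^\top\hat G^{-1}g=-2\sqrt n(x^\top f)(x^\top g)+f^\top\hat G^{-1}\xi^g+g^\top\hat G^{-1}\xi^f+(\xi^f)^\top\hat G^{-1}\xi^g+R_i,$$
where
$$R_i=n(x^\top f)(x^\top g)\,x^\top\hat Gx-\sqrt n\,(x^\top f)\,x^\top\xi^g-\sqrt n\,(x^\top g)\,x^\top\xi^f.$$
The left side telescopes within each of the $O(n^{1/6})$ blocks, so by (a) its sum is $O_p(n^{-1/3})$. The first term of $R_i$ sums to $O_p(n^{-1/2})$. For the other two, we claim that
$$\sqrt n\sum(x^\top f)\,x^\top\xi^g=o_p(n^{-1/4}). \tag{A.8}$$
By (a) and (A.6), replacing $x,z,\eta$ with $\bar x,\bar z,\bar\eta$ costs $o_p(n^{-1/4})$. The summands then have conditional mean zero by Gaussian symmetry, so the expression is $O_p(n^{-3/4})$.

(c) Take $f=g$ in (b). The left side is $2n^{-1/2}\sum f^\top cf+o_p(1)$, and the two linear sums on the right are $O_p(n^{-1/4})$. By (A.6), the quadratic sum converges to
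$$\int_0^t\big[\operatorname{tr}(G^{-1}Q)+\tilde\sigma^2\operatorname{tr}(Gc)\big]ds=2\int_0^tv\,ds\quad\text{if }f=e,\qquad \int_0^t\frac v{\tilde\sigma^2}\,ds\quad\text{if }f=h.$$
Next, multiply (A.7) by $n^{-1/4}\hat G_i^{-1}$ and sum. Telescoping as above gives $n^{1/4}\sum xx^\top f=O_p(n^{-1/4})$, and hence $n^{-3/4}\sum cf\to0$.

These limits hold for every $t$, so they persist under weights that are constant on the cells of a fixed grid. By (a) and approximation in $L^2(dt\times\mathbb P)$, they persist under bounded càdlàg weights. The weights $\tilde\sigma^2$ and $\phi^\top c^{-1}$ give the stated results. $\square$

**Expansion of the estimators.** For $i>k_n$ we have $\hat\varepsilon_i=z_i+x_i^\top e_{i-1}$. The start-up error is
$$\sum_{i\le k_n}(\beta_{t_{i-1}}-\beta_0)^\top x_i+(\beta_0-\tilde\beta_{k_n})^\top\sum_{i\le k_n}x_i=O_p(n^{-1/2}).$$
With $t=1$, Lemma A.1 therefore gives
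$$\hat Z-Z_1=\mathcal M_1+o_p(n^{-1/4}),\qquad \mathcal M_1=\sum e^\top x.$$
Since $\hat\beta_i-\hat\beta_{i-1}=\Delta_i\beta-(e_i-e_{i-1})$, Lemma A.1, (A.7) and (A.8) give
$$\hat L-L=-\sum x^\top\xi^e+2\sqrt n\sum(h^\top x)(z+x^\top e)+o_p(n^{-1/4}).$$
Apply Lemma A.3(b) with $(f,g)=(e,h)$. The terms $x^\top\xi^e$ cancel, and
$$\hat L-L=\mathcal M_1+\mathcal M_2+o_p(n^{-1/4}),\qquad \mathcal M_2=\sum h^\top\big(\hat G^{-1}\eta+\sqrt n\,xz\big).$$

**Stable convergence.** In $n^{1/4}(\mathcal M_1,\mathcal M_2)$, replace $x,z,\eta,\hat G$ by $\bar x,\bar z,\bar\eta,G$. The martingale part of the difference vanishes by (A.6) and Lemma A.3(a). Its compensator is $n^{-3/4}\sum(e^\top b,\ h^\top G^{-1}b^\beta)+o_p(1)$, which vanishes by Lemma A.3(c).

We are left with the martingale differences
$$n^{1/4}\Big(e^\top\bar x,\ \ h^\top\big(G^{-1}\bar\eta+\sqrt n\,\bar x\bar z\big)\Big).$$
They have four properties:

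1. The two coordinates are conditionally uncorrelated. Since $G^{-1}QG^{-1}=\tilde\sigma^2c$, Lemma A.3(c) shows that both sums of conditional variances converge to $\int_0^tv\,ds$.
2. Their fourth moments sum to $O(1/n)$.
3. Their conditional covariances with the increments of $(W,\tilde W,W^\beta)$ sum to $o_p(1)$, by the last limit in Lemma A.3(c).
4. They are stochastic integrals against this Brownian motion, so they are conditionally uncorrelated with every bounded martingale orthogonal to it.

These are the conditions of the stable martingale central limit theorem (Jacod and Protter, 2012, Theorem 2.2.15). Hence $n^{1/4}(\mathcal M_1,\mathcal M_2)\xrightarrow{\mathcal L-s}\mathcal{MN}(0,VI_2)$, and the theorem follows. $\blacksquare$

### A.3 Proof of Theorem 3

Attainment in both parts follows from Theorem 2. For the lower bounds we condition on $\mathcal G$, which makes the model Gaussian. We then construct two variables that are independent of the data but correlated with the targets.

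**(i) The conditional model.** Let $N=\int\pi\tilde\sigma\,d\tilde W+\int Q^{1/2}dW^\beta$. Then $\beta-N$ is $\mathcal G$-measurable. Since $\langle N,X\rangle=0$, integration by parts gives $\int_0^tN^\top dX=\int_0^t(X_t-X_s)^\top dN_s$. Given $\mathcal G$, the processes $Y$ and $Z$ are thus affine in Wiener integrals of $(\tilde W,W^\beta)$.

Let $\zeta$ (scalar) and $\gamma$ ($\mathbb R^p$-valued) be $\mathcal G$-measurable paths that start at zero and have square-integrable derivatives. They need not be adapted. Define, conditionally on $\mathcal G$,
$$S=\int_0^1\frac{\dot\zeta}{\tilde\sigma}\,d\tilde W+\int_0^1(\dot\gamma-\pi\dot\zeta)^\top Q^{-1/2}dW^\beta. \tag{A.9}$$
Then $\operatorname{Cov}(S,Z_t\mid\mathcal G)=\zeta_t$ and $\operatorname{Cov}(S,N_t\mid\mathcal G)=\gamma_t$. Consequently
$$\operatorname{Cov}(S,Y_t\mid\mathcal G)=\zeta_t+\int_0^t(X_t-X_s)^\top\dot\gamma_s\,ds.$$
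Given $\gamma$, we always take $\zeta$ to be the path, linear between the $t_i$, for which
$$\operatorname{Cov}(S,Y_{t_i}\mid\mathcal G)=\Gamma_{t_i}\qquad\text{for all }i. \tag{A.10}$$

**(ii) Two perturbations.** Let $A=Gc$ and $\Phi_s(u)=\exp(-\sqrt n\,uA_s)$. The matrix $A$ is similar, through $c^{1/2}$, to the positive definite matrix $c^{1/2}Gc^{1/2}$. Hence $|\Phi_s(u)|\le Ce^{-\sqrt n\,u/C}$. Define the Itô integrals
$$g_t^-=\int_t^1\Phi_s(s-t)P_s\,dM_s,\qquad d_t^-=\int_t^1A_s\Phi_s(s-t)P_s\,dM_s,$$
$$g_t^+=-\int_0^t\Phi_s(t-s)P_s\,dM_s,\qquad d_t^+=\int_0^tA_s\Phi_s(t-s)P_s\,dM_s.$$
We drop the sign when a statement holds for both. The stochastic Fubini theorem gives
$$\int_0^tP\,dM+g_t=g_0+\sqrt n\int_0^td_s\,ds.$$
BDG gives the first bound below. The second follows from the identity when $|t-s|\le n^{-1/2}$, and from the first bound otherwise:
$$\|g_t\|_q+\|d_t\|_q\le Cn^{-1/4},\qquad \|g_t-g_s\|_q\le C|t-s|^{1/2}. \tag{A.11}$$

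On $(t_{i-1},t_i]$ put $\chi_s=-n\,g_{t_{i-1}}^\top\Delta_iM$ and $\pi^n_s=\pi_{t_{i-1}}$. Note that $\|\chi_s\|_q\le Cn^{1/4}$. With $\lambda=n^{3/4}$, let $\varphi$ solve $\dot\varphi=\pi^n\chi-\lambda\varphi$ with $\varphi_0=-g_0$. We choose
$$\gamma=H+g+\varphi,\qquad\text{so that}\qquad \gamma_0=0,\quad \dot\gamma=Pb+\sqrt n\,d+\pi^n\chi-\lambda\varphi.$$

The correction $\varphi$ is small. Indeed,
$$\varphi_t=-g_0e^{-\lambda t}-\sum_{i:\,t_{i-1}<t}a_i(t)\,\pi_{t_{i-1}}\Delta_iM^\top g_{t_{i-1}},$$
with deterministic weights $0\le a_i(t)\le Ce^{-\lambda(t-t_{i-1})}$. Write $g_{t_{i-1}}=g_t+(g_{t_{i-1}}-g_t)$. The first part of the sum is $O(\lambda^{-1/2}n^{-1/4})$ in $L^q$, by the Burkholder and Hölder inequalities. The second is $O(n^{1/2}\lambda^{-3/2})$, by (A.11) and the triangle inequality. Thus
$$\|\varphi_t\|_q\le C\big(n^{-5/8}+n^{-1/4}e^{-\lambda t}\big).$$
In the norm $(\int_0^1\|\cdot\|_q^2\,dt)^{1/2}$, it follows that $\varphi=O(n^{-5/8})$, also when sampled on the grid, and that $\dot\gamma=O(n^{1/4})$.

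By (A.10),
$$\Delta_i\zeta=\int_i(H_s-H_{t_{i-1}})^\top dX_s-(g+\varphi)_{t_{i-1}}^\top\Delta_iX-\int_i(X_{t_i}-X_s)^\top\dot\gamma_s\,ds.$$
The first term is $O(1/n)$ in $L^2$ and sums to $O_p(n^{-1/2})$. For the others we use Hölder's inequality and the bounds just obtained. We find that $\dot\zeta-\chi=O(1)$ in $L^2(dt\times\mathbb P)$, and that
$$\zeta_1=-\sum_ig_{t_{i-1}}^\top\Delta_iM+O_p(n^{-1/8}). \tag{A.12}$$
Moreover, $\lambda\varphi=O(n^{1/8})$, and $\pi^n\to\pi$ boundedly almost everywhere. Hence
$$\dot\zeta=\chi+o(n^{1/4}),\qquad \dot\gamma-\pi\dot\zeta=\sqrt n\,d+o(n^{1/4})\qquad\text{in }L^2(dt\times\mathbb P). \tag{A.13}$$

**(iii) The effect on the residual.** We show that
$$\zeta_1^-\xrightarrow{\mathbb P}-V,\qquad \zeta_1^+\xrightarrow{\mathbb P}0. \tag{A.14}$$
Since $g^+$ is adapted, its sum in (A.12) is a martingale of size $O_p(n^{-1/4})$.

For $g^-_{t_{i-1}}$, split the defining integral at $t_i$. On $(t_{i-1},t_i]$ we have $\Phi_s(s-t_{i-1})=I+O(n^{-1/2})$. These pieces contribute
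$$\sum_i\Delta_iM^\top\int_iP\,dM+o_p(1)\ \xrightarrow{\mathbb P}\ \int_0^1\operatorname{tr}(Pc)\,ds=V.$$
The remaining pieces contribute $\int_0^1\psi_sP_s\,dM_s$, with the adapted integrand
$$\psi_s=\sum_{i:\,t_i<s}\Delta_iM^\top\Phi_s(s-t_{i-1})=\int_0^\infty\Big(\sum_{i:\ s-u<t_{i-1},\ t_i<s}\Delta_iM\Big)^{\!\top}\sqrt n\,A_s\Phi_s(u)\,du.$$
The inner sum is an increment of $M$ over an interval of length at most $u$. Therefore $\|\psi_s\|_2\le C\int_0^\infty\sqrt{nu}\,e^{-\sqrt n\,u/C}du\le Cn^{-1/4}$, which proves (A.14).

**(iv) The variances.** Let $S_-$ and $S_+$ be the variables (A.9) for the two perturbations. We show that
$$n^{-1/2}\operatorname{Var}\big((S_-,S_+)^\top\mid\mathcal G\big)\xrightarrow{\mathbb P}VI_2. \tag{A.15}$$
By (A.13), the entry with signs $j,k\in\{-,+\}$ equals
$$n^{-1/2}\int_0^1\frac{\chi^j\chi^k}{\tilde\sigma^2}\,dt+\sqrt n\int_0^1(d^j)^\top Q^{-1}d^k\,dt+o_p(1). \tag{A.16}$$

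Replace $(c,\tilde\sigma,Q)$ by its left-endpoint step approximation on a fixed grid. For the matrices that occur, $|e^{-uA}-e^{-uA'}|\le Ce^{-u/C}|A-A'|$. By the BDG, Jensen and Hölder inequalities, $n^{-1/4}\chi$ and $n^{1/4}d$ then change in $L^4(dt\times\mathbb P)$ by an amount that tends to zero with the mesh, uniformly in $n$. It therefore suffices to treat one cell with frozen $(c,\tilde\sigma,Q)$, conditionally on the past at its left endpoint.

Within the cell, up to exponentially decaying boundary terms, $n^{1/4}g^\pm$ are stationary Gaussian Ornstein–Uhlenbeck processes and $d^\pm=\mp Ag^\pm$. Their common covariance is
$$\Theta=\int_0^\infty e^{-uA}PcP\,e^{-uA^\top}du=\frac{\tilde\sigma^2}2P,$$
because the right side solves $A\Theta+\Theta A^\top=PcP$.

By (A.11) we may replace $g^-_{t_{i-1}}$ with $g^-_{t_i}$ in $\chi^-$. The variables $g^+_{t_{i-1}}$, $\Delta_iM$ and $g^-_{t_i}$ are independent, as are $g_t^+$ and $g_t^-$. So both integrands in (A.16) have mean zero when $j\ne k$. When $j=k$, the identity $A^\top Q^{-1}A=c/\tilde\sigma^2$ shows that each normalized integrand has mean $\operatorname{tr}(c\Theta)/\tilde\sigma^2=v/2$.

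Finally, the integrands are polynomials in Gaussian variables whose correlations at times $s$ and $t$ are $O(e^{-\sqrt n|t-s|/C})$. The variances of their time integrals thus tend to zero, which proves (A.15).

**(v) The risk bounds.** We use Anderson's (1955) lemma: if a Gaussian vector has covariance at least $\Psi$, then its expected loss after any shift is at least that of $N(0,\Psi)$.

Give $\vartheta$ an independent $N(0,R^2)$ prior, and put $S'_\pm=n^{-1/4}S_\pm-\vartheta/R^2$. By (5) and (A.10),
$$\operatorname{Cov}(S'_\pm,Y^\vartheta_{t_i}\mid\mathcal G)=n^{-1/4}\Gamma_{t_i}-n^{-1/4}\Gamma_{t_i}=0.$$
Given $\mathcal G$, the vector $S'=(S'_-,S'_+)^\top$ is therefore independent of the data. By (A.15), its conditional covariance $D_n$ converges to $VI_2+R^{-2}\mathbf 1\mathbf 1^\top$. By (A.14), the conditional covariance of the target $n^{1/4}(Z_1,L^\vartheta)^\top$ with $S'$ is
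$$C_n=\begin{pmatrix}\zeta_1^-&\zeta_1^+\\-V&-V\end{pmatrix}\xrightarrow{\mathbb P}-V\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Given $\mathcal G$ and the data, the target is Gaussian with covariance at least $C_nD_n^{-1}C_n^\top$. This matrix tends to $V\Omega$ as $n\to\infty$ and then $R\to\infty$. By Anderson's lemma and bounded convergence, the Bayes risk is at least $\mathbb E\,\ell(\sqrt V\mathcal N)$ in the same iterated limit. The maximal risk over $|\vartheta|\le R^2$ is at least the Bayes risk minus $\sup\ell\cdot\mathbb P(|N(0,1)|>R)$. This proves part (i).

For part (ii), let $\vartheta=0$. By (A.10), $n^{-1/4}(S_--S_+)$ is independent of the data given $\mathcal G$. Its conditional variance tends to $2V$, and its conditional covariance with $n^{1/4}Z_1$ tends to $-V$. The variance of $n^{1/4}Z_1$ given $\mathcal G$ and the data is therefore at least $V/2+o_p(1)$, and Anderson's lemma completes the proof. $\blacksquare$
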